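# How Smooth Must the Prior Be? Exact Hölder Thresholds for ADMM with the AC-DC Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theory of plug-and-play ADMM with the score-based AC-DC denoiser rests on two idealizations: i) the log-density of the prior has a Lipschitz gradient, and ii) the Langevin stage of the denoiser reaches stationarity. We find the exact condition that replaces the first, and show that it depends on the second. We consider underdetermined least squares, a constant penalty, noise levels $\sigma_k\propto k^{-\beta}$, and log-densities that are smooth up to a bounded $\alpha$-Hölder term. The iterates converge almost surely for all such priors if and only if $\beta>\max\{1/2,\,1/(1+q\alpha)\}$. Here $q=3$ if the Langevin stage is stationary, and $q=2$ if it takes any fixed number $J\ge2$ of small steps. The critical Hölder exponent is therefore $1/3$ in the first case and $1/2$ in the second. Below it, a prior arbitrarily close to a Gaussian can make the iterates unbounded, although the injected noise has finite total variance. We also show that three Langevin steps of one particular size attain the stationary guarantee.

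## 1 Introduction

Plug-and-play (PnP) methods solve inverse problems by alternating a data-fitting step with a denoiser. Many score-based versions add Gaussian noise before denoising and lower the noise level as they proceed. Shrestha and Fu (2026) proposed such a denoiser for ADMM. It has three stages: noise injection (auto-correction, AC), conditional Langevin dynamics (directional correction, DC), and a Tweedie step.

**Challenges.** Their analysis assumes a Lipschitz score and a stationary DC stage. The algorithm only evaluates smoothed scores, so it is unclear whether the prior needs any smoothness. For a Hölder log-density, however, those scores can blow up as the noise vanishes. It is also unclear whether stopping the DC stage after finitely many steps can change the outcome.

**Contributions.** We settle both questions for least squares with power-law schedules.

▶ *Convergence without smoothness.* We prove almost sure convergence for priors that may be nowhere differentiable. We need no coercivity, bounded support, strong convexity or increasing penalty.

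▶ *Exact thresholds.* Matching counterexamples give the critical exponents $1/3$ for stationary DC and $1/2$ for truncated DC. In particular, a single prior can give convergence under stationarity and divergence for every finite $J\ge2$.

▶ *A replacement for stationarity.* If the Langevin step size equals the DC variance, three steps give the stationary guarantee.

**Notation.** $G_\lambda$ denotes convolution with $\mathcal N(0,\lambda I)$. We write $[h]_\alpha$ for the Hölder seminorm and $\|h\|_{C^\alpha}=\|h\|_\infty+[h]_\alpha$. Further conventions are in Appendix A.1.

## 2 Background

**ADMM-PnP.** Let $\ell(x)=\frac12|Ax-y|^2$ on $\mathbb R^d$, and fix a penalty $\rho>0$. For $k\ge1$,

$$
\begin{aligned}
x^{(k+1)}&=\mathrm{Prox}_{\ell/\rho}(z^{(k)}-u^{(k)}),\\
z^{(k+1)}&=\mathcal D_k(x^{(k+1)}+u^{(k)}),\\
u^{(k+1)}&=u^{(k)}+x^{(k+1)}-z^{(k+1)}.
\end{aligned}\tag{1}
$$

**The AC-DC Denoiser.** Let $p$ be the prior, $\sigma_k=\sigma_1k^{-\beta}$ with $\beta>0$, and $p_k=G_{\sigma_k^2}p$. Scores are exact. The DC variance is $\tau^2\sigma_k^2$ and the Langevin step size is $\eta\sigma_k^2$, with $\tau$ and $\eta$ fixed. Each call uses fresh standard Gaussian vectors $Z_0,Z_1,\dots$

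On input $w$, the AC stage forms $\zeta_0=w+\sigma_kZ_0$. The DC stage produces $\zeta$ in one of two ways.

- **(S) Stationary DC.** Draw $\zeta$ from the density proportional to $p_k(\zeta)\exp(-|\zeta-\zeta_0|^2/(2\tau^2\sigma_k^2))$. We allow $\tau=0$, which means $\zeta=\zeta_0$.
- **(L) Langevin DC.** With $\tau,\eta>0$, set $\zeta=\zeta_J$, where
$$
\zeta_{l+1}=\zeta_l+\frac{\eta}{\tau^2}(\zeta_0-\zeta_l)+\eta\sigma_k^2\nabla\log p_k(\zeta_l)+\sqrt{2\eta}\,\sigma_kZ_{l+1}.\tag{2}
$$

The output is $\mathcal D_k(w)=\zeta+\sigma_k^2\nabla\log p_k(\zeta)$.

**Existing Guarantees.** Shrestha and Fu implement (L) and state their main theorems for (S). They assume that $\log p$ is smooth (their Assumption 2) and that $-\log p$ is coercive (their Assumption 3). Their Theorem 2 concerns convergence to a ball for strongly convex losses. Their Theorem 3 concerns fixed-point convergence under bounded support and an increasing penalty. They regard stationarity as a convenience and extend their two denoiser estimates to finite $J$.

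## 3 Proposed Approach

**Reduction to a Random Walk.** Move the origin to the minimum-norm minimizer of $\ell$. Then $\mathrm{Prox}_{\ell/\rho}$ is the matrix $\Pi=(I+A^\top A/\rho)^{-1}$. Put $w_k=x^{(k+1)}+u^{(k)}$ and $R_k=\mathcal D_k(w_k)-w_k$. Since $z^{(k+1)}=w_k+R_k$ and $u^{(k+1)}=-R_k$, the updates become

$$
w_{k+1}=\Pi w_k+BR_k,\qquad B=2\Pi-I,\quad \|B\|\le1.\tag{3}
$$

Choose orthonormal coordinates that diagonalize $\Pi$. We call a coordinate *free* if it lies in $\ker A$, and *measured* otherwise. Measured coordinates contract. Free coordinates perform a random walk with drift.

**Where the Exponents Come From.** The following is motivation only. At scale $\sigma$, an $\alpha$-Hölder log-density oscillates by $\epsilon=\sigma^\alpha$. Each score evaluation then displaces the iterate by about $\sigma\epsilon$, and these displacements average out to first order.

At second order, one evaluation moves the point at which a later one is made. These contributions cancel if the two points are exchangeable. In a measured coordinate, this requires them to have equal variance. Stationary DC has this property, while the variance of the inner iterates in (2) grows with $l$ when $\eta<\tau^2$. The net drift per iteration is thus of order $\sigma\epsilon^3$ for (S) and $\sigma\epsilon^2$ for (L).

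**Tuned DC.** If $\eta=\tau^2$, the term $\zeta_l$ cancels from the linear part of (2), and the variances become equal after one step. We call (L) *tuned* if $\eta=\tau^2$ and $J\ge3$. Define

$$
q=3\ \text{ for (S) and tuned (L)},\qquad q=2\ \text{ for every other (L)}.
$$

## 4 Convergence Analysis

### 4.1 Convergence without Smoothness of the Prior

**Assumption H$_\alpha$** ($0<\alpha\le1$). The prior is a probability density $p=e^{f+h}$ on $\mathbb R^d$, where $\nabla f$ is Lipschitz and $\|h\|_{C^\alpha}<\infty$.

The smoothness assumption of Shrestha and Fu, on $\mathbb R^d$, is the case $h=0$.

**Theorem 1.** *Suppose that H$_\alpha$ holds and*

$$
\beta>\max\Big\{\frac12,\ \frac1{1+q\alpha}\Big\}.\tag{4}
$$

*Then, for every $A$, $y$, $\rho$ and initialization, almost surely $u^{(k)}\to0$ and $x^{(k)},z^{(k)}$ converge to a common minimizer of $\ell$.*

The proof is in Appendix B. The requirement $\beta>1/2$ is the familiar square-summability of the injected noise. The new content is the second term of (4).

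### 4.2 Sharpness of the Condition

**Theorem 2.** *Let $A\ne0$ have a nontrivial kernel, and let $y$, $\rho$ and $\alpha\in(0,1]$ be arbitrary. Use either (S), or (L) with $J\ge2$ and $0<\eta<\tau^2$. Suppose that (4) fails. Then for every $\delta>0$ there is a prior*

$$
p(x)\propto e^{-|x|^2/2+h(x)},\qquad\|h\|_{C^\alpha}\le\delta,
$$

*for which $z^{(k)}$ almost surely fails to converge, from every initialization. If $\beta<1/(1+q\alpha)$ or $\beta\le1/2$, the prior can be chosen so that $z^{(k)}$ is almost surely unbounded.*

The proof is in Appendix C. It places a small periodic ripple at each of a sparse sequence of scales. When $\sigma_k$ passes through one of these scales, the corresponding ripple transports the iterates along $\ker A$.

### 4.3 The Role of Stationarity

**Corollary 3.** *Let $A$ be as in Theorem 2, and fix $0<\eta<\tau^2$.*

*(a) Convergence holds for all priors satisfying H$_\alpha$ and all $\beta>1/2$ exactly when $\alpha\ge1/3$ for (S), and exactly when $\alpha\ge1/2$ for (L) with $J\ge2$.*

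*(b) Let $1/3\le\alpha<1/2$ and $1/2<\beta<1/(1+2\alpha)$. There is one prior satisfying H$_\alpha$ for which (S) and tuned (L) converge almost surely, while (L) with step parameter $\eta$ is almost surely unbounded for every $J\ge2$.*

Part (a) follows from the two theorems. Part (b) is proved at the end of Appendix C. Thus stationarity can be dropped at no cost when $\alpha\ge1/2$. Below $1/2$, no fixed number $J\ge2$ of small steps can stand in for it.

## 5 Related Works

Classical ADMM-PnP theory uses either a bounded denoiser with an increasing penalty (Chan et al., 2017) or a contractive residual with a strongly convex loss (Ryu et al., 2019). Shrestha and Fu (2026) extend both approaches. In our setting, summing a bounded-denoiser estimate requires $\beta>1$. The analysis of PnP-Flow (Martin et al., 2025) also relies on a summable schedule.

Hurault (2026) proves stationarity for several annealed PnP methods with general smooth losses. He keeps the denoiser level above a positive floor, and for the stochastic proximal scheme he makes the injected noise square-summable. Sommerhoff and Moeller (2026) also keep a floor, and analyze ADMM with the mean denoiser and a strongly convex loss. Park et al. (2026) let the level vanish in a gradient scheme, assuming a continuously differentiable log-density and bounded iterates. Their ADMM variant with matched noise levels is (S) with $\tau=0$. These works allow losses that we do not treat. They do not cover vanishing noise with a nondifferentiable log-density, or identify a necessary regularity.

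The exponents $1/2$ and $1/3$ also occur for continuous diffusions with distributional drift in $C^{\alpha-1}$. Flandoli, Issoglio and Russo (2017) work above $1/2$. Delarue and Diel (2016) and Cannizzaro and Chouk (2018) work above $1/3$, given additional second-order data. The Euler scheme of Chaparro Jáquez, Issoglio and Palczewski (2023) is analyzed above $1/2$. Our obstruction is a drift created by the discrete algorithm, and its order depends on the denoiser.

We borrow several ideas. Removing a drift by a change of coordinates is due to Zvonkin (1974). Our dyadic construction adapts the sewing of approximate flows (Davie, 2008; Bailleul, 2015). Transport by a periodic potential is the ratchet effect, for which two-harmonic potentials are standard (Reimann, 2002). A cubic flux with critical exponent $1/3$ is familiar from Onsager's conjecture (Constantin, E and Titi, 1994).

## 6 Conclusion

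For least squares with power-law annealing, the Lipschitz-score assumption can be lowered to Hölder continuity of the log-density. The exact exponent is $1/3$ with stationary DC and $1/2$ with finitely many small Langevin steps. Three tuned steps suffice at exponent $1/3$.

**Limitations.** We assume exact scores, a positive density, a quadratic loss, and DC parameters proportional to $\sigma_k^2$. We do not treat the ODE variant of the denoiser, and for tuned DC we prove only sufficiency. The counterexamples are asymptotic worst cases and say nothing about typical image priors. They use full support and a constant penalty, so they lie outside the hypotheses of Theorem 3 of Shrestha and Fu. We make no claim about the quality of the limit.

## A Preliminaries

### A.1 Notation and Standard Facts

Constants $C,c>0$ may depend on the fixed parameters, but never on $k,K,w$ or $\epsilon$. Let $\Pi_0$ be the projection onto $\ker A$, and $w_\perp=w-\Pi_0w$. Fix $a\in(0,1)$ bounding the measured entries of $\Pi$. The variance of an isotropic vector means that of one coordinate. The denoiser is also well defined for the improper prior $e^h$ with $h$ bounded.

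**(F1) Gaussian integration by parts.** Let $U=m+LZ$ with $Z$ standard Gaussian. The *cost* of the directional derivative $\partial_e$ is $\inf\{|z|:Lz=e\}$. It is subadditive in $e$, depends only on the covariance of $U$, and decreases as that covariance increases. We have

$$
|\mathbb E\,\partial_{e_1}\cdots\partial_{e_j}F(U)|\le C_j\|F(U)\|_{L^2}\prod_l\mathrm{cost}(\partial_{e_l}).
$$

**(F2) Gaussian interpolation.** Let $U\sim\mathcal N(m,\Sigma)$ and $U'\sim\mathcal N(m',\Sigma')$. Let $U^\theta$ be Gaussian with the linearly interpolated mean and covariance. Then

$$
\mathbb EF(U')-\mathbb EF(U)=\int_0^1\mathbb E\,\mathcal LF(U^\theta)\,d\theta,\qquad
\mathcal L=(m'-m)\cdot\nabla+\tfrac12(\Sigma'-\Sigma):\nabla^2 .
$$

**(F3) Poincaré inequality** (Bakry et al., 2014, Chapter 4). Let $\mu\propto e^{-V+W}$ with $\nabla^2V\succeq\lambda^{-1}I$, and put $\lambda'=\lambda e^{2\|W\|_\infty}$. Then $\mathrm{Var}_\mu F\le\lambda'\mu(|\nabla F|^2)$. Every 1-Lipschitz $F$ satisfies $\mu(|F-\mu F|>t\sqrt{\lambda'})\le Ce^{-ct}$.

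### A.2 One Iteration at Unit Scale

Let the noise level be $\varsigma\in[2^{-\beta},1]$, and let $h$ be bounded with $[h]_\alpha\le\epsilon$, where $\epsilon$ is small. For $t\in[0,1]$, put $P[t]\varphi(w)=\mathbb E\varphi(\Pi w+BR)$, where $R$ is the residual for the prior $e^{th}$. Write

$$
P=P[1],\qquad P^{(j)}=\tfrac1{j!}\partial_t^jP[t]\big|_{t=0},\qquad g_\lambda=\log G_\lambda e^{th}.
$$

At $t=0$ we have $R=\varsigma N$, where $N\sim\mathcal N(0,vI)$ is linear in the finite vector $Z=(Z_0,Z_1,\dots)$. We call this the *unperturbed* chain. For (S), $N=Z_0+\tau Z_1$.

For (L), put $\kappa=1-\eta/\tau^2$, $N_0=Z_0$ and $N_{l+1}=Z_0+\kappa(N_l-Z_0)+\sqrt{2\eta}Z_{l+1}$. Then $N=N_J$, and we write $v_l=\mathrm{Var}\,N_l$. Unrolling (2) gives

$$
\zeta_l=w+\varsigma N_l+\varsigma^2\sum_{j<l}\eta\kappa^{l-1-j}\nabla g_{\varsigma^2}(\zeta_j),\qquad
R=\varsigma N+\varsigma^2\sum_{l=0}^Jc_l\nabla g_{\varsigma^2}(\zeta_l),\tag{5}
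$$

where $c_l=\eta\kappa^{J-1-l}$ for $l<J$ and $c_J=1$.

**Lemma 1.** *For $1\le j\le3$ and continuous $\varphi$ of polynomial growth,*

$$
\partial_t^jP[t]\varphi(w)=\mathbb E\big[\chi\,\varphi(\Pi w+B(\varsigma N+e_t))\big].\tag{6}
$$

*Here $\chi$ and $e_t$ do not depend on $\varphi$, and*

$$
e_0=0,\quad |e_t|+|\nabla_we_t|\le C\epsilon,\quad \mathbb E\chi=0,\quad |\chi|+|\nabla_w\chi|\le C\epsilon^je^{C|Z|}.
$$

*Moreover,*

$$
\|\partial_t^jP[t]\varphi\|_\infty+\mathrm{Lip}(\partial_t^jP[t]\varphi)\le C\epsilon^j\,\mathrm{Lip}\,\varphi,\qquad
\|\partial_\varsigma P\varphi\|_\infty\le C\,\mathrm{Lip}\,\varphi.\tag{7}
$$

*Proof.* For any point $u_0$, we have $g_\lambda=th(u_0)+\log G_\lambda e^{t(h-h(u_0))}$. Put spatial derivatives on the Gaussian kernel, evaluate at $u_0$, and use $|h(u)-h(u_0)|\le\epsilon|u-u_0|^\alpha$. For $\lambda$ of order one, this gives

$$
|\partial_t^j\nabla^mg_\lambda|\le C_{j,m}\epsilon^{\max(j,1)}\quad(m\ge1\text{ or }j\ge2),\qquad
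|g_\lambda-th|+|\partial_tg_\lambda-h|\le C\epsilon.\tag{8}
$$

In both versions of DC,

$$
P[t]\varphi(w)=\mathbb E\big[e^{\Lambda_t}\varphi(\Pi w+B(\varsigma N+e_t))\big].
$$

For (L), $\Lambda_t=0$ and $e_t$ is read from (5). For (S),

$$
e_t=\varsigma^2\nabla g_{\varsigma^2}(w+\varsigma N),\qquad
\Lambda_t=g_{\varsigma^2}(w+\varsigma N)-g_{v\varsigma^2}(w+\varsigma Z_0).
$$

By (8), the functions $\partial_t^je_t$, $\partial_t^j\Lambda_t$ and their derivatives in $(w,Z)$ are $O(\epsilon^{\max(j,1)})$. The only exceptions are $\Lambda_t$ and $\partial_t\Lambda_t$ themselves, which are $O(\epsilon(1+|Z|))$.

Take $\varphi$ smooth and differentiate $j$ times in $t$. The matrix $\partial_{Z_0}(\varsigma N+e_t)=\varsigma I+O(\epsilon)$ is invertible. Integration by parts in $Z_0$ therefore removes every derivative from the function $\varphi(\Pi w+B\,\cdot)$. This proves (6) and its bounds, and approximation extends it to continuous $\varphi$.

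Since $P[t]1=1$, we have $\mathbb E\chi=0$. Subtracting $\varphi(\Pi w)$ in (6) and in its $w$-derivative gives the first bound of (7). The second follows by differentiating the formula for $P[1]$ and using $2\partial_\lambda g_\lambda=\Delta g_\lambda+|\nabla g_\lambda|^2$. ∎

**Lemma 2.** *Let $h$ be smooth with bounded derivatives.*

*(a) $P^{(1)}\varphi(w)$ is an integral, against a fixed finite signed measure, of terms*

$$
\varsigma^2\,\mathbb E\big[\nabla h(w+\varsigma M)\cdot B\nabla\varphi(\Pi w+\varsigma BN)\big].\tag{9}
$$

*Here $M=\gamma N+\gamma'Z'$, with $Z'$ an independent standard Gaussian, $|\gamma|\le C$ and $1\le\gamma'\le C$.*

*(b) If $q=3$, all these terms have the same $\mathrm{Var}\,M$. Also, the $t^2$-coefficient of $\mathbb ER$ is $\nabla\Theta(w)$ for a function with $|\Theta|\le C\epsilon^2$.*

*Proof.* By scaling, take $\varsigma=1$. Put $\psi=G_1h$. Each evaluation of $\nabla\psi$ is an evaluation of $\nabla h$ with an additional independent unit Gaussian, which accounts for $\gamma'\ge1$.

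For (L), part (a) follows from (5), with weights $c_l$ and $\mathrm{Var}\,M=v_l+1$.

For (S), write $\Phi=\varphi(\Pi w+B\,\cdot)$. The term $e_t$ contributes $\mathbb E[\nabla\psi(w+N)\cdot\nabla\Phi(N)]$. The weight $\Lambda_t$ contributes the mean of the conditional covariance of $\psi(w+N)$ and $\Phi(N)$ given $Z_0$. By (F2), this is

$$
\tau^2\int_0^1\mathbb E\big[\nabla\psi(w+Z_0+\tau Z_1^\theta)\cdot\nabla\Phi(N)\big]\,d\theta,
$$

where $Z_1^\theta$ is standard Gaussian, independent of $Z_0$, with correlation $\theta$ to $Z_1$. Every term has $\mathrm{Var}\,M=v+1$. Tweedie's formula and the tower property give

$$
\mathbb ER=v\nabla G_1g_v(w).\tag{10}
$$

Together with (8), this proves (b) for (S).

For tuned (L), $\kappa=0$. Only $c_{J-1}=\eta$ and $c_J=1$ are nonzero, and $v_{J-1}=v_J$. Since $J\ge3$, the vectors $N_{J-2},N_{J-1},N_J$ are independent $\mathcal N(Z_0,2\eta I)$ given $Z_0$. Let $\psi_2$ be the $t^2$-coefficient of $g_1$. Expanding (5), the $t^2$-coefficient of $\mathbb ER$ is

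$$
(1+\eta)\,G_1\big[\nabla G_{2\eta}\psi_2+\eta\,(\nabla^2G_{2\eta}\psi)\,\nabla G_{2\eta}\psi\big].
$$

This is the gradient of $\Theta=(1+\eta)G_1[G_{2\eta}\psi_2+\frac\eta2|\nabla G_{2\eta}\psi|^2]$, which is $O(\epsilon^2)$. ∎

### A.3 Removing the Smooth Part

**Lemma 3.** *Let $p=e^{f+h+h'}$, with $\mathrm{Lip}\,\nabla f+|\nabla f(0)|+\|h\|_\infty\le M_0$ and $\|h'\|_\infty\le\sigma$. Let $R^p$ and $R^h$ be the residuals at input $w$ and level $\sigma$ for the priors $p$ and $e^h$. If $\sigma$ is small enough, then*

$$
W_1(R^p,R^h)\le C\sigma^2(1+|w|),\qquad
\mathbb P\big(|R^p|>C\sigma^2|w|+t\sigma\big)\le Ce^{-ct}.
$$

*Here $W_1$ is the Wasserstein distance between the laws. The constants and the threshold for $\sigma$ depend on $p$ only through $M_0$.*

*Proof.* For $\lambda\in[\sigma^2,(1+\tau^2)\sigma^2]$ and $t\in[0,1]$, let $\mu_t\propto e^{h+t(f+h')}\mathcal N(u,\lambda I)$, with mean $m_t$. By (F3), its Poincaré constant is at most $C\sigma^2$. For 1-Lipschitz $\Phi$,

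$$
|\partial_t\mu_t\Phi|=|\mathrm{Cov}_{\mu_t}(\Phi,f+h')|
\le C\sigma^2\big(\|\nabla f\|_{L^2(\mu_t)}+1\big)\le C\sigma^2(1+|m_t|).
$$

Since $|m_0-u|\le C\sigma$, Grönwall's inequality gives $W_1(\mu_0,\mu_1)\le C\sigma^2(1+|u|)$. By Tweedie's formula, the two smoothed scores differ at $u$ by at most $C(1+|u|)$. As $h$ is bounded, $\sigma^2\nabla\log G_{\sigma^2}e^h$ is bounded by $C\sigma$ and is $C$-Lipschitz.

For (L), run both denoisers with the same noise. Both claims follow by induction over the finitely many steps.

For (S), $\zeta$ has the law of $(\tau^2X+\zeta_0)/(1+\tau^2)$ plus an independent Gaussian of variance $\sigma^2\tau^2/(1+\tau^2)$. Here $X\sim\mu_1$ or $\mu_0$ according to the prior, with $u=\zeta_0$ and $\lambda=(1+\tau^2)\sigma^2$. Couple the two versions of $X$ optimally and apply the score bounds to the Tweedie step. The tail bound follows from (F3). ∎

## B Proof of Theorem 1

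Lowering $\alpha$ to $\min\{\alpha,1/q\}$ preserves both H$_\alpha$ and (4). We therefore assume $q\alpha\le1$.

Let $K$ be a large power of two, and consider the iterations $K\le k<2K$. In B.1 and B.2 we use the prior $e^h$ and measure space in units of $\sigma_K$. Section A.2 then applies with $\epsilon=\|h\|_{C^\alpha}\sigma_K^\alpha$ and $\varsigma_k=\sigma_k/\sigma_K$. Note that $|\varsigma_{k+1}-\varsigma_k|\le\beta/K$.

### B.1 Estimates over Many Iterations

For an interval $I=[k_0,k_1)\subset[K,2K)$, let $Q_I^{(j)}$ be the $t^j$-coefficient of $P_{k_0}[t]\cdots P_{k_1-1}[t]$.

**Lemma 4.** *If $I$ has $n$ steps, $\varphi$ is 1-Lipschitz and $1\le j<q$, then*

$$
n^{-1/2}|Q_I^{(j)}\varphi(w)|+|\nabla Q_I^{(j)}\varphi(w)|\le C\big(\epsilon n^{\alpha/2}\log2n\big)^j(1+|w_\perp|)^3 .
$$

*Proof.* By mollification, assume that $h$ and $\varphi$ are smooth with bounded derivatives. Each $Q_I^{(j)}$ is a sum of products in which all but one or two factors are unperturbed. We begin with the terms of $Q_I^{(2)}$ that contain two factors $P^{(1)}$. Here $q=3$.

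*Step 1: A Gaussian formula.* Let the two factors occur at steps $j_1<j_2$. Put

$$
i=j_1-k_0+1,\qquad r=j_2-j_1,\qquad s=k_1-j_2,
$$

so that $i+r+s=n+1$. Write $\hat\imath=i^{-1/2}$, $\hat r=r^{-1/2}$ and $\hat s=s^{-1/2}$.

Fix one term (9) for each factor, and run the unperturbed chain from $w_{k_0}=w$. Define

$$
U=(w_{j_1}+\varsigma_{j_1}M_1,\ w_{j_2}+\varsigma_{j_2}M_2,\ w_{k_1}),\qquad F(U)=h(U_1)h(U_2)\varphi(U_3).
$$

Let $\nabla_1,\nabla_2,\nabla_3$ act on the three arguments. By the chain rule, the contribution is $\varsigma_{j_1}^2\varsigma_{j_2}^2T(w)$, where

$$
T(w)=\mathbb E\big[\{\nabla_1\cdot B\Pi^{r-1}(\nabla_2+\Pi^s\nabla_3)\}\{\nabla_2\cdot B\Pi^{s-1}\nabla_3\}F(U)\big].\tag{11}
$$

We claim that

$$
|T|+\hat\imath^{-1}|\nabla T|\le C\epsilon^2n^\alpha(1+|w_\perp|)^3\,\Xi,\qquad
\Xi=\hat r^2(\hat\imath+\hat s)+\hat\imath\hat r\hat s.\tag{12}
$$

Every expression below differentiates both copies of $h$, so we may subtract the constant $h(w)$ from each. We leave the $\nabla_3$ of the second brace on $\varphi$ and remove all other derivatives by (F1). The remaining $L^2$ norm is at most $C\epsilon^2n^\alpha(1+|w_\perp|)^2$. It remains to count costs.

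*Step 2: Costs.* Different spatial coordinates of $U$ are independent. Fix one, and write $\partial_1,\partial_2,\partial_3$ for its three derivatives. Costs are stated up to constants.

In a free coordinate,

$$
\partial_1+\partial_2+\partial_3\ \text{ costs }\hat\imath,\qquad
\partial_2+\partial_3\ \text{ costs }\hat r,\qquad
\partial_3\ \text{ costs }\hat s.
$$

To see this, spread a unit shift evenly over the noises $N$ of the steps in $[k_0,j_1)$, $[j_1,j_2)$ or $[j_2,k_1)$, respectively. Cancel any unwanted change of $M_1$ or $M_2$ through its component $Z'$. If $i=1$, use instead that $\partial_1$ and $\partial_2+\partial_3$ each cost $O(1)$.

It follows that $\partial_1$ costs $\hat\imath+\hat r$, that $\partial_2$ costs $\hat r+\hat s$, and that $\partial_1+\partial_2$ costs $\hat\imath+\hat s$.

In a measured coordinate, let $\bar a$ and $\bar b$ be the entries of $\Pi$ and $B$. Then $\partial_1$, $\partial_2$ and $\bar b\,\partial_3$ each cost $O(1)$. In (11) they carry factors $a^{r-1}$ or $a^{s-1}$.

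The total cost of (11) is therefore at most

$$
(\hat\imath+\hat r)\,\hat r\,(\hat r+\hat s)=\hat r^3+\Xi.
$$

If $r\ge\min(i,s)$, then $\hat r^3\le\Xi$, which is enough.

*Step 3: Cancellation.* Suppose that $r<\min(i,s)$. On expanding (11), all terms cost at most $\hat r^2\hat s$ except

$$
\mathcal M=(\nabla_1\cdot B\Pi^{r-1}\nabla_2)(\nabla_2\cdot\Pi_0\nabla_3).
$$

Let $\mathcal M'$ be $\mathcal M$ with the indices 1 and 2 exchanged, and let $U'=(U_2,U_1,U_3)$. Since $F$ is symmetric in its first two arguments, $\mathbb E\mathcal MF(U)=\mathbb E\mathcal M'F(U')$. By (F2),

$$
2\,\mathbb E\mathcal MF(U)=\mathbb E(\mathcal M+\mathcal M')F(U)+\int_0^1\mathbb E\,\mathcal L\mathcal M'F(U^\theta)\,d\theta.\tag{13}
$$

The operator $\mathcal M+\mathcal M'$ contains the factor $\Pi_0(\nabla_1+\nabla_2)$, so it costs $\hat r^2(\hat\imath+\hat s)$.

In the present case, the free derivatives $\partial_1$ and $\partial_2$ both cost $\hat r$. The cost bounds of Step 2 thus hold for $U'$ too. They also hold for $U^\theta$, whose covariance dominates half that of $U$ or of $U'$. In particular, $\mathcal M'$ costs $\hat r^3$.

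Let $m$ and $\Sigma$ be the mean and covariance of $U$ in one spatial coordinate. That coordinate contributes to $\mathcal L$ the term

$$
(\partial_1-\partial_2)\Big[m_2-m_1+\tfrac12(\Sigma_{22}-\Sigma_{11})(\partial_1+\partial_2)+(\Sigma_{23}-\Sigma_{13})\partial_3\Big].
$$

In a free coordinate, $m_2=m_1$ and both covariance differences are $O(r)$. The cost is $(\hat\imath+\hat s)/\hat r$.

In a measured coordinate, the variance $V_k$ of $w_k$ satisfies $V_{k+1}=\bar a^2V_k+\bar b^2v\varsigma_k^2$. Hence

$$
V_k=\frac{\bar b^2v\varsigma_k^2}{1-\bar a^2}+O(a^{k-k_0}+1/K).
$$

Lemma 2(b) gives $\mathrm{Var}\,M_1=\mathrm{Var}\,M_2$. Consequently,

$$
|\Sigma_{22}-\Sigma_{11}|\le C(a^i+r/K),\quad
|m_2-m_1|\le Ca^i|w_\perp|,\quad
|\Sigma_{13}|+|\Sigma_{23}|\le C|\bar b|a^s.
$$

Also $r/K\le\sqrt{r/i}=\hat\imath/\hat r$. Thus $\mathcal L$ costs at most $(1+|w_\perp|)(\hat\imath+\hat s)/\hat r$. Inserting this in (13) proves (12) for $|T|$.

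*Step 4: The gradient.* Differentiate the preceding Gaussian expectations in $w$. In a free coordinate, this inserts $\partial_1+\partial_2+\partial_3$, at cost $\hat\imath$.

In a measured coordinate, it inserts $\partial_1$, $\partial_2$ or $\partial_3$ with a coefficient $O(a^i)$. If it inserts $\partial_3$, leave this new derivative on $\varphi$ and remove the old one. The old one is free or carries its factor $\bar b$, so it costs $O(1)$. The derivative may also fall on $m_2-m_1$ in (13), which gives total cost $a^i\hat r^3\le C\hat\imath\,\Xi$. This proves (12).

Since $\sum_{r+s=m}(rs)^{-1/2}\le C$, summation over $i+r+s=n+1$ gives

$$
\sum\Xi\le C\sqrt n\log2n,\qquad\sum\hat\imath\,\Xi\le C\log^22n.
$$

These are the required bounds for terms with two perturbed factors.

*Step 5: One perturbed factor.* Let it have $i-1$ steps before it and $s-1$ after it, so that $i+s=n+1$.

If the factor is $P^{(1)}$, apply Steps 1, 2 and 4 with a single copy of $h$. This does not require $q=3$. The term is at most $C\epsilon n^{\alpha/2}(1+|w_\perp|)(\hat\imath+\hat s)$, and its gradient gains a factor $\hat\imath$.

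If the factor is $P^{(2)}$, let $\tilde\varphi$ be the result of applying the last $s-1$ steps to $\varphi$. Its measured derivatives are at most $a^{s-1}$. For $s\ge2$, the free derivatives of $\nabla\tilde\varphi$ are $O(\hat s)$. Put $X(w)=\Pi_0\nabla\tilde\varphi(\Pi w)$ if $s\ge2$, and $X=0$ if $s=1$. Then

$$
\tilde\varphi(\Pi w+u)=\tilde\varphi(\Pi w)+X(w)\cdot u+O\big(\hat s(1+|u|^2)\big).
$$

By (6) and Lemma 2(b),

$$
P^{(2)}\tilde\varphi=X\cdot\nabla\Theta+O(\epsilon^2\hat s)=\mathrm{div}(\Theta X)+O(\epsilon^2\hat s).
$$

The divergence involves only free coordinates. If $i\ge2$, the first $i-1$ steps let us remove each free derivative at cost $\hat\imath$. The term is thus $O(\epsilon^2(\hat\imath+\hat s))$, and its free derivatives gain a factor $\hat\imath$. Its measured derivatives are $O(\epsilon^2a^i)$ by (7). If $i=1$, all these bounds follow from (7).

Finally, $\sum(\hat\imath+\hat s)\le C\sqrt n$ and $\sum\hat\imath(\hat\imath+\hat s)\le C\log2n$. ∎

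### B.2 Coordinates with Almost No Drift

Let $\Omega=\{w:|w_\perp|\le\log^2K\}$, and let $x$ denote one free coordinate function.

**Lemma 5.** *For large $K$, there are 2-Lipschitz functions $\Psi_K,\dots,\Psi_{2K}$ such that*

$$
\|\Psi_k-x\|_\infty\le\sqrt K,\qquad
\sum_{k=K}^{2K-1}\sup_\Omega|P_k\Psi_{k+1}-\Psi_k|\le C(K\epsilon^q\log^{25}K+1).
$$

*Proof.* Let $\mathsf E\varphi$ be $\varphi$ composed with the nearest-point projection onto the convex set $\Omega$. Put

$$
S_I=\mathsf E\sum_{j<q}Q_I^{(j)},\qquad\delta_n=\epsilon n^{\alpha/2}\log^8K.
$$

For $|I|=n$, $1\le j<q$ and 1-Lipschitz $\varphi$, Lemma 4 gives

$$
\|\mathsf EQ_I^{(j)}\varphi\|_\infty\le\delta_n^j\sqrt n,\qquad
\mathrm{Lip}(\mathsf EQ_I^{(j)}\varphi)\le\delta_n^j.\tag{14}
$$

The sum of $\delta_n$ over powers of two $n\le K$ is $O(\delta_K)$. This tends to zero because $\beta>1/2$.

Let $I$ consist of consecutive intervals $I',I''$ of length $n$. Then

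$$
S_{I'}S_{I''}-S_I=\sum_{j+j'\ge q}\mathsf EQ_{I'}^{(j)}\mathsf EQ_{I''}^{(j')}
+\sum_{j+j'<q}\mathsf EQ_{I'}^{(j)}(\mathsf E-1)Q_{I''}^{(j')},
$$

with $0\le j,j'<q$. Apply this to a 1-Lipschitz $\varphi$. In the first sum $j,j'\ge1$, so (14) bounds it by $C\delta_n^q\sqrt n$.

In the second sum, $F=(\mathsf E-1)Q_{I''}^{(j')}\varphi$ vanishes on $\Omega$ and is $O(|w_\perp|^4)$ elsewhere. Formula (6) and the Cauchy–Schwarz inequality give $|Q_{I'}^{(j)}F|\le n^j(Q_{I'}^{(0)}F^2)^{1/2}$. Started in $\Omega$, the measured part of the unperturbed chain has mean of norm at most $a\log^2K$ and bounded covariance. The second sum therefore decays faster than any power of $K$. Hence

$$
\|(S_{I'}S_{I''}-S_I)\varphi\|_\infty\le C(\delta_n^q\sqrt n+K^{-1}).\tag{15}
$$

Let $n(k)$ be the largest power of two dividing $k$. Define

$$
\Psi_{2K}=x,\qquad\Psi_k=S_{[k,k+n(k))}\Psi_{k+n(k)}.
$$

Each $\Psi_k$ is obtained from $x$ through intervals of distinct dyadic lengths. The operator $\mathsf EQ_I^{(0)}$ fixes $x$ and increases neither the supremum norm nor the Lipschitz constant. By (14), for large $K$,

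$$
\mathrm{Lip}\,\Psi_k\le\prod_n(1+2\delta_n)\le2,\qquad
\|\Psi_k-x\|_\infty\le4\sum_n\delta_n\sqrt n\le\sqrt K.
$$

By (7) and Taylor's formula, $P_k\Psi_{k+1}$ and $S_{[k,k+1)}\Psi_{k+1}$ differ by $O(\epsilon^q)$ on $\Omega$. Moreover,

$$
S_{[k,k+1)}\Psi_{k+1}-\Psi_k=\sum_{n<n(k)}\big(S_{[k,k+n)}S_{[k+n,k+2n)}-S_{[k,k+2n)}\big)\Psi_{k+2n},
$$

where $n$ runs over powers of two. The sum telescopes because $n(k+n)=n$. Each $n$ occurs for $K/(2n)$ values of $k$. By (15), the total error is at most

$$
CK\epsilon^q\log^{24}K\sum_nn^{(q\alpha-1)/2}+C.
$$

Since $q\alpha\le1$, the lemma follows. ∎

### B.3 Main Proof

Return to the original units and the true prior. By Lemma 3 and Borel–Cantelli, almost surely

$$
|R_k|\le C\sigma_k^2|w_k|+C\sigma_k\log k
$$

for all large $k$. Since $|w_{k+1}|\le|w_k|+|R_k|$ and $\sum\sigma_k^2<\infty$, we get $|w_k|=O(\sqrt k\log k)$. Hence $\sigma_k|w_k|\to0$. The contraction of the measured coordinates now gives

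$$
|R_k|+|(w_k)_\perp|=O(\sigma_k\log k).\tag{16}
$$

In particular, $w_k/\sigma_K\in\Omega$ for $K\le k\le2K$ once $K$ is large.

Put $Y_k=\sigma_K\Psi_k(w_k/\sigma_K)$. It differs from $x(w_k)$ by at most $CK^{1/2-\beta}$. Split its increments into conditional means and martingale differences.

By Lemmas 3 and 5, the absolute values of the conditional means sum over the block to at most

$$
CK^{1-\beta(1+q\alpha)}\log^{25}K+CK^{-\beta}+CK^{1-2\beta}\Big(1+\max_{K\le k\le2K}|w_k|\Big).
$$

Multiply the martingale differences by $\mathbf 1\{\sigma_k|w_k|\le1\}$, which almost surely changes only finitely many of them. Their conditional variances are then $O(\sigma_k^2)$. By Doob's inequality, their largest partial sum in the block has expectation $O(K^{1/2-\beta})$.

By (4), all these powers of $K$ are negative. Combining the free coordinates with (16), almost surely for large dyadic $K$,

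$$
\max_{K\le k\le2K}|w_k-w_K|\le\Delta_K+CK^{1-2\beta}|w_K|,\qquad\sum_{K\text{ dyadic}}\Delta_K<\infty.
$$

The discrete Grönwall inequality shows that $(w_K)$ is bounded. The block oscillations are then summable, so $w_k$ converges. By (16), its limit lies in $\ker A$ and $R_k\to0$. This proves the theorem. ∎

## C Proof of Theorem 2

In this appendix, $x$ is a free coordinate of $w$ and $y$ is a measured one. Note that $\Pi_0w_k=\Pi_0z^{(k)}$.

If $\beta\le1/2$, take $h=0$. Then $x_{k+1}=(1+O(\sigma_k^2))x_k+\xi_k$, where the $\xi_k$ are independent Gaussians of variance at least $c\sigma_k^2$ for large $k$. Choose infinitely many disjoint windows with $\sum\sigma_k^2\in[1,2]$. The sums of $\xi_k$ over these windows are almost surely unbounded. They would be bounded if $(x_k)$ were, so $(x_k)$ is unbounded.

From now on, $1/2<\beta\le1/(1+q\alpha)$. In particular, $\alpha<1$.

### C.1 The Current of a Periodic Prior

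Work at unit scale with the prior $1+\epsilon H$, where $H(x,y)$ is a trigonometric polynomial, periodic in $x$. The bounds (8) hold for the family $1+t\epsilon H$, with $h=\epsilon H$, so Lemma 1 applies to it. Write $P=P_0+\epsilon P_1+\epsilon^2P_2+O(\epsilon^3)$, with the remainder bounded as in (7).

On functions of $(x,y)$ that are periodic in $x$, the operator $P_0$ strictly contracts the seminorm $\|\partial_x\varphi\|_\infty+\|\partial_y\varphi\|_\infty$. Indeed, $\partial_x\varphi$ has mean zero in $x$, the wrapped Gaussian density is bounded below, and $y$ contracts. By (7), $P$ contracts this seminorm by a factor $\theta<1$, uniformly for small $\epsilon$.

Hence $P$ has a unique invariant law $\pi$ with finite first moment on the cylinder, and

$$
|P^m\varphi-\pi\varphi|\le C\theta^m(1+|y|)\,\mathrm{Lip}\,\varphi.\tag{17}
$$

The drift $b=Px-x=\epsilon b_1+\epsilon^2b_2+O(\epsilon^3)$ is periodic, with $\mathrm{Lip}\,b\le C\epsilon$. Define the *current* $\Gamma(\epsilon,\varsigma)=\pi b$.

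**Lemma 6.** *One can choose $H$ so that $\Gamma(\epsilon,\varsigma)=\Gamma_q(\varsigma)\epsilon^q+O(\epsilon^{q+1})$ uniformly in $\varsigma$, with $\Gamma_q$ continuous and $\Gamma_q(1)\ne0$.*

*Proof.* Let $\pi_0$ be the invariant law of $P_0$. Under it, $x$ is uniform and $y$ is an independent $\mathcal N(0,V)$, for some $V\ge0$. With $\mathcal R=\sum_{m\ge0}(P_0^m-\pi_0)$, we have $\pi=\pi_0+\pi(P-P_0)\mathcal R$. Iterating gives

$$
\pi=\pi_0+\epsilon\pi_1+\epsilon^2\pi_2+O(\epsilon^3),\qquad\pi_1=\pi_0P_1\mathcal R,
$$

uniformly over periodic 1-Lipschitz functions. The coefficients of $\Gamma$ are geometrically convergent series of Gaussian integrals, so they are continuous in $\varsigma$. The vanishing of the lower coefficients, shown below for $\varsigma=1$, holds for every $\varsigma$ by the same arguments.

Put $\psi=G_1H$, which can be any trigonometric polynomial. For a frequency $\xi>0$, write $\vartheta=e^{-\xi^2/2}$.

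*Stationary DC.* Take $\psi=\cos\xi x+\sin2\xi x$, and put $T=\tau^2$, so that $v=1+T$. By (10), $b=vG_1(\log(1+\epsilon G_T\psi))'$. Thus $\pi_0b=0$, and

$$
b_1=vG_v\psi',\qquad b_2=-\tfrac v2G_1\big((G_T\psi)^2\big)'.
$$

Let $\nu=1+\epsilon\nu_1+\epsilon^2\nu_2+\cdots$ be the $x$-marginal of $\pi$. After AC and DC it becomes

$$
(1+\epsilon\psi)\,G_T\Big(\frac{G_1\nu}{1+\epsilon G_T\psi}\Big).
$$

Pushing this forward by $x\mapsto x+\epsilon\psi'/(1+\epsilon\psi)$ returns $\nu$. Put $r_1=G_1\nu_1-G_T\psi$. Testing against Fourier modes and comparing powers of $\epsilon$ gives

$$
\begin{aligned}
(1-G_v)\nu_1&=\psi-G_{2T}\psi-\psi'',\\
(1-G_v)\nu_2&=\tfrac12(\psi'^2)''+\psi G_Tr_1-(\psi'G_Tr_1)'-G_T(r_1G_T\psi).
\end{aligned}
$$

Let $\langle\cdot\rangle$ denote the average over a period. The function $\nu_1$ is obtained from $\psi$ by a real even Fourier multiplier. Hence $\langle\nu_1b_1\rangle=0$, and the current starts at third order:

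$$
\Gamma_3(1)=\langle\nu_2b_1\rangle+\langle\nu_1b_2\rangle.
$$

As $\xi\to\infty$, the Fourier coefficients satisfy

$$
\nu_1=O(\xi^2),\quad r_1=O(1),\quad\nu_2=\tfrac12(\psi'^2)''+O(\xi^2),\quad b_1,b_2=O(\xi\vartheta^v).
$$

The first harmonic of $\frac12(\psi'^2)''$ is $-\xi^4\sin\xi x$. That of $b_1$ is $-v\xi\vartheta^v\sin\xi x$, and the second harmonic of $b_1$ is $O(\xi\vartheta^{4v})$. Therefore

$$
\Gamma_3(1)=\tfrac v2\,\xi^5\vartheta^v\big(1+O(\xi^{-2})\big),
$$

which is nonzero for large $\xi$.

*Langevin DC.* Here $0<\kappa<1$ and $1=v_0<v_1<\dots<v_J=v$. Take

$$
\psi=\cos\xi x+\sin\xi x\cos\omega y.
$$

As $b_1$ is an $x$-derivative, $\pi_0b_1=0$. Hence

$$
\Gamma_2(1)=\pi_0b_2+\sum_{m\ge0}\pi_0P_1P_0^mb_1.
$$

Insert $g_1=\epsilon\psi-\epsilon^2\psi^2/2+O(\epsilon^3)$ in (5). The term $\psi^2$ gives an $x$-derivative, which has mean zero. Every other contribution comes from an evaluation at inner index $j$ displacing a later evaluation at inner index $l$.

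Let $U$ and $U'$ be the two unperturbed evaluation points. Up to its weight, the contribution is $\mathbb E[\partial_{xx}\psi(U')\partial_x\psi(U)]$ plus a multiple of $\mathbb E[\partial_{xy}\psi(U')\partial_y\psi(U)]$. The latter vanishes because $\mathbb E[\cos\xi x(U')\sin\xi x(U)]=0$. The former equals

$$
\tfrac12\xi^3\vartheta^{D}(\mu_l-\mu_j),\qquad\mu_l=e^{-\omega^2(V+v_l)/2},
$$

where $D$ is the variance of $x(U')-x(U)$.

Put $d_{jl}=\mathrm{Var}(N_l-N_j)$. Within one iteration, the weight is $c_l\eta\kappa^{l-1-j}$ and $D=d_{jl}$. Across iterations, with $m$ full iterations in between, the weight is $c_jc_l$ and $D=d_{jJ}+mv+v_l$. Thus

$$
\frac{2\Gamma_2(1)}{\xi^3}=\sum_{j<l}c_l\eta\kappa^{l-1-j}(\mu_l-\mu_j)\vartheta^{d_{jl}}
+\frac1{1-\vartheta^v}\sum_{j,l}c_jc_l(\mu_l-\mu_j)\vartheta^{d_{jJ}+v_l}.
$$

Multiply by $(1-\vartheta^v)/\mu_0$ and let $\omega\to\infty$. Since $\mu_l/\mu_0\to0$ for $l\ge1$, and $d_{0l}=v_l-1$, the limit is

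$$
\sum_{l=1}^Jc_l\Big[(\eta\kappa^{l-1}-c_0)\vartheta^{v+v_l-1}-\eta\kappa^{l-1}\vartheta^{v_l-1}+c_0\vartheta^{1+d_{lJ}}\Big].\tag{18}
$$

The first coefficient vanishes for $l=J$. Also $d_{JJ}=0$, and

$$
1+d_{lJ}=v+v_l-1-2\kappa^{J-l}(v_l-1)<v+v_l-1\qquad(l\ge1).
$$

Since $J\ge2$, the largest exponent in (18) is therefore $v+v_{J-1}-1$. Its coefficient is $\eta^2\kappa^{J-2}(1-\kappa)>0$. Distinct real powers are linearly independent, so (18) is nonzero for some $\vartheta\in(0,1)$. Fix the corresponding $\xi$ and take $\omega$ large. ∎

### C.2 Transport during One Window

Normalize $H$ so that $|H|,|\nabla H|\le1$. Choose $\theta_0\in(0,1]$ such that $\Gamma_q$ has constant sign and stays away from zero on $[(1+\theta_0)^{-\beta},1]$. Put $K'=\lfloor(1+\theta_0)K\rfloor$.

From here on, $P_k$ and $b_k$ denote the operator and drift at level $\varsigma_k=\sigma_k/\sigma_K$. For $K\le k\le K'$, define

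$$
\Psi_k=P_k\cdots P_{K'-1}x=x+\sum_{l=k}^{K'-1}P_k\cdots P_{l-1}b_l.
$$

By contraction, these functions are 2-Lipschitz for small $\epsilon$. They satisfy $P_k\Psi_{k+1}=\Psi_k$ and $\Psi_{K'}=x$.

The second bound of (7) and contraction give

$$
P_K\cdots P_{l-1}b_l-P_l^{\,l-K}b_l=\sum_{k=K}^{l-1}P_K\cdots P_{k-1}(P_k-P_l)P_l^{\,l-k-1}b_l=O(\epsilon/K).
$$

With (17), this yields $\Psi_K-x=\sum_l\Gamma(\epsilon,\varsigma_l)+O(\epsilon(1+|y|))$. By Lemma 6, for large $K$ and small $\epsilon$,

$$
|\Psi_K(w)-x(w)|\ge cK\epsilon^q-C\epsilon(1+|w|).\tag{19}
$$

### C.3 Main Proof

Fix a small $\delta'>0$. We choose $K_1<K_2<\cdots$ recursively, and set

$$
s_m=\sigma_{K_m},\qquad h_m(w)=\log\big(1+\delta's_m^\alpha H(w/s_m)\big),\qquad h=\sum_mh_m.
$$

Require $s_1\le1$ and $s_{m+1}\le s_m/2$. We have $|h_m|\le2\delta's_m^\alpha$ and $|\nabla h_m|\le2\delta's_m^{\alpha-1}$. Splitting the series for $h(w)-h(w')$ at $s_m=|w-w'|$ gives $\|h\|_{C^\alpha}\le C\delta'\le\delta$.

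Require also that $\sum_{l>m}\|h_l\|_\infty\le\sigma_{2K_m}$, which only constrains later choices. During the window $[K_m,K_m')$, apply Lemma 3 with rough part $h_m$ and remainder $\sum_{l>m}h_l$. The smooth part consists of the Gaussian term and $\sum_{l<m}h_l$. The resulting constant $C_m$ depends on $K_1,\dots,K_{m-1}$, but not on $K_m$.

Consider $s_m\Psi_k(w_k/s_m)$ along the true chain, with $\epsilon=\delta's_m^\alpha$, stopped when $|w_k|>m$. Over the window, both its total conditional drift and its martingale variance are at most $C_m(1+m)^2K_m^{1-2\beta}$.

By Chebyshev's inequality and (19), we can choose $K_m$ so large that the following holds with probability at least $1-2^{-m}$, for every initialization. Either $|w_k|>m$ for some $k\in[K_m,K_m']$, or

$$
|x(w_{K_m'})-x(w_{K_m})|\ge c'K_m^{1-\beta(1+q\alpha)}-1/m,\tag{20}
$$

where $c'>0$ does not depend on $m$. By Borel–Cantelli, this alternative holds almost surely for all large $m$.

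The exponent in (20) is nonnegative, so $w_k$ does not converge. If the exponent is positive, take $K_m$ large enough that the right side exceeds $2m$. The first alternative must then hold, so $w_k$ is unbounded. Finally, (16) used only $\beta>1/2$, and gives $(w_k)_\perp\to0$. Both conclusions therefore pass to $\Pi_0z^{(k)}=\Pi_0w_k$. ∎

**Proof of Corollary 3(b).** Let $(J_m)$ take every value $J\ge2$ infinitely often. At stage $m$ of the construction, use the normalized function $H$ and the window that belong to $J_m$. The Hölder bound is unchanged. The constant $c'$ now depends on $J_m$, but the exponent in (20) is positive. We can therefore still make the right side exceed $2m$.

For each fixed $J$, the stages with $J_m=J$ show that (L) is almost surely unbounded. Theorem 1 gives convergence of (S) and tuned (L) for the same prior. ∎
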